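# Optimality of weighted energy-dissipation functionals for forced gradient flows

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 35K90, 47J35, 49J40.

*Key words and phrases.* Variational principle, gradient flow, approximate minimizers, lower bounds.

**Abstract.** We ask how far the weighted energy-dissipation (WED) approximation analyzed by Mielke & Stefanelli [MS11] can be improved by changing the functional. We consider convex gradient flows in a Hilbert space, with bounded initial slope and with loads bounded in $H^s$, $0\le s<1/2$. We admit all functionals on trajectories that increase by at most $a$ when the energy increases by at most $a\ge0$, and we measure the worst uniform error of trajectories that are minimal up to $\mathrm e^{-1/\varepsilon}$.

If the functional sees only the total energy along the trajectory, this error is at least of order $\varepsilon^{1/2+s}$, already for $u'=f$ in the plane. The WED functional attains this order. In dimension at least two, no such functional has the solution as its unique minimizer for all data. If the functional may use the energy on the whole space, and the load in any way, the optimal order in infinite dimension is $\varepsilon^{1+2s}$ for $s>0$ and $\varepsilon|\log\varepsilon|^{-1/2}$ for $s=0$.

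## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. We study the gradient flow
$$u'+\partial\phi(u)\ni f\quad\text{a.e. in }(0,1),\qquad u(0)=0.\tag{1.1}$$
The energy ranges over the set $\Phi$ of proper, convex, lower semicontinuous functionals $\phi:H\to(-\infty,\infty]$ such that $\partial\phi(0)$ contains an element of norm at most $1$. The load ranges over the unit ball $F_s$ of $H^s(0,1;H)$, where $s\in[0,1/2)$ is fixed. We write $u(\phi,f)$ for the solution, $\|\cdot\|$ for the norm of $C([0,1];H)$, and $K=\{v\in H^1(0,1;H):v(0)=0\}$.

The WED functional of Mielke & Ortiz [MO08] is
$$I_\varepsilon(v)=\int_0^1\mathrm e^{-t/\varepsilon}\Big(\frac12|v'|^2+\frac1\varepsilon\big(\phi(v)-(f,v)\big)\Big)\,dt .$$
Mielke & Stefanelli [MS11] proved that, for $f\in L^2$, its minimizers converge to $u(\phi,f)$ at the rate $\varepsilon^{1/2}$, and that this exponent is sharp for $I_\varepsilon$. They extended the convergence to approximate minimizers, as needed for the relaxation problems of Conti & Ortiz [CO08]. However, their Theorem 5.4 asks for minimality up to $o(\varepsilon^2\mathrm e^{-1/\varepsilon})$.

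One may hope that another weight, another dissipation, or an entirely different functional gives a better balance between error and tolerance. We determine the best possible balance in two classes of functionals.

A *principle* assigns to each $(\phi,f)\in\Phi\times F_s$ a functional $J(\cdot;\phi,f):K\to(-\infty,\infty]$ with finite infimum. It is *monotone* if, for all constants $a\ge0$,
$$\phi\le\psi+a\ \text{ on }H\quad\Longrightarrow\quad J(\cdot;\phi,f)\le J(\cdot;\psi,f)+a.\tag{1.2}$$
It is *local* if, for all $a\ge0$ and $v\in K$, it has the stronger property
$$\phi(v)-(f,v)\le\psi(v)-(g,v)+a\ \text{ a.e. in }(0,1)\quad\Longrightarrow\quad J(v;\phi,f)\le J(v;\psi,g)+a.\tag{1.3}$$
For $a=0$, these conditions say that one-sided bounds on the energy pass to the functional. The case $a>0$ fixes the scale of $J$, without which a tolerance has no meaning. No continuity, convexity, or integral form is assumed.

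The functional $I_\varepsilon$ is local. So is every principle of the form $D(v)+\int_0^1(\phi(v)-(f,v))\,w_v\,dt$, with $D$ an arbitrary functional and $w_v\ge0$ a weight of mass at most $1$, both independent of the data.

The *error* of a principle at tolerance $\mathrm e^{-1/\varepsilon}$ is
$$\operatorname{err}_\varepsilon(J)=\sup\Big\{\|v-u(\phi,f)\|:\ \phi\in\Phi,\ f\in F_s,\ J(v;\phi,f)<\inf_KJ(\cdot;\phi,f)+\mathrm e^{-1/\varepsilon}\Big\}.$$
A principle is *exact* if $u(\phi,f)$ is its unique minimizer for all data. Throughout, the constants $c,C>0$ and the meaning of "small" depend on $s$ only.

**Theorem 1.1** (Local principles). *Let $\dim H\ge2$, $0\le s<1/2$, and let $\varepsilon$ be small.*

(a) *Every local principle has $\operatorname{err}_\varepsilon(J)\ge c\,\varepsilon^{1/2+s}$.*

(b) *This order is attained: $\operatorname{err}_\varepsilon(I_\varepsilon)\le C\varepsilon^{1/2+s}$.*

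(c) *No local principle is exact.*

Thus, within the local class, the rate and the exponential tolerance of [MS11] cannot be improved together, and a limit procedure is unavoidable. Without locality, the order doubles. Set
$$\omega_s(\varepsilon)=\varepsilon^{1+2s}\quad\text{for }0<s<1/2,\qquad\omega_0(\varepsilon)=\varepsilon\,|\log\varepsilon|^{-1/2}.$$

**Theorem 1.2** (Monotone principles). *Let $\dim H=\infty$ and $0\le s<1/2$. For small $\varepsilon$, every monotone principle has $\operatorname{err}_\varepsilon(J)\ge c\,\omega_s(\varepsilon)$. There is an exact monotone principle, convex in $v$, with $\operatorname{err}_\varepsilon(J)\le C\omega_s(\varepsilon)$ for all small $\varepsilon$.*

The last principle is built from solutions of (1.1). It shows that the lower bound is sharp, but it is not a method of computation.

Theorem 1.2 rests on a statement about the flows alone. A *chain* is a finite sequence $\phi_0\le\dots\le\phi_m$ in $\Phi$. It is a *unit chain* if $\phi_m(0)\le\phi_0(0)+1$. Let $N_s(\delta)$ be the supremum, over unit chains and $f\in F_s$, of the number of indices $k$ with $\|u(\phi_k,f)-u(\phi_{k-1},f)\|>\delta$.

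**Theorem 1.3** (Jumps along chains). *Let $\dim H=\infty$. For small $\delta$, up to factors depending on $s$ only,*
$$\log N_s(\delta)\asymp\delta^{-1/(1+2s)}\quad(0<s<1/2),\qquad\log N_0(\delta)\asymp\delta^{-1}|\log\delta|^{-1/2}.$$

We close with earlier work. Weighted functionals of this type appear in Ilmanen [Ilm94]. Convergence in metric spaces is proved by Rossi, Savaré, Segatti & Stefanelli [RSSS19] and by Gobbino & Quattrocchi [GQ26]. The closest lower bound known to us is [MS11, Sect. 5.4], which concerns $I_\varepsilon$ alone. For $s=0$, Theorem 1.1(b) is essentially in [MS11]. We include a short proof for all $s<1/2$ to show that (a) is sharp.

Classical obstructions to variational formulations of dissipative equations concern their identification with Euler-Lagrange equations and are qualitative; see [Bau31, VK20]. The exact principle of Brezis, Ekeland & Nayroles [BE76, Nay76] contains the conjugate $\phi^*$ and is not monotone. Convergence of flows along monotone sequences of energies belongs to the theory of Mosco convergence [Att84], and Theorem 1.3 is a quantitative counterpart. Borrowed ideas are credited where they are used.

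## 2. Preliminaries

**2.1. Function spaces.** Loads are extended by zero to $\mathbb R$, and $\|f\|_{H^s}^2=\int(1+\eta^2)^s|\hat f(\eta)|^2d\eta$, with the unitary Fourier transform. As $s<1/2$, this is an equivalent norm on $H^s(0,1;H)$ [LM72]. The symbols $\|\cdot\|_2$, $\|\cdot\|_\infty$, and $\langle\cdot,\cdot\rangle$ refer to functions on $\mathbb R$.

Sobolev's embedding gives $\int_0^r|f|\le Cr^{1/2+s}$ for $f\in F_s$. Moreover, for $h\le1$,
$$\|f\|_{H^s}\le Ch^{-s}\|f\|_2\tag{2.1}$$
if $f$ is affine on each cell of a uniform partition of $(0,1)$ with mesh $h$, or if $f(t)=\mathrm e^{it/h}\in\mathbb C=\mathbb R^2$ on $(0,1)$. Indeed, in both cases $\|f(\cdot+r)-f\|_2^2\le C\min\{|r|/h,1\}\|f\|_2^2$, which can be inserted in the Gagliardo seminorm.

**2.2. Solutions.** We solve (1.1) on $(0,2)$ and put $\xi=f-u'$ and $e=\phi(u)$. By [Bre73], the solution is unique, it lies in $H^1(0,2;H)$, and $e$ is absolutely continuous with $e'=(\xi,u')$. We extend $u$ and $e$ continuously by constants outside $[0,2]$, and $\xi$ by zero. The energy identity and the bound $\phi\ge\phi(0)-|\cdot|$ give
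$$\|u'\|_2\le3,\qquad\|\xi\|_2\le4,\qquad\|u\|_\infty\le5,\qquad\|e-\phi(0)\|_\infty\le12.\tag{2.2}$$
Monotonicity of $\partial\phi$ gives $(u',u)\le(1+|f|)|u|$. Hence
$$e(0)-e(r)\le|u(r)|\le C\min\{r^{1/2+s},1\}\qquad(r\ge0).\tag{2.3}$$

**2.3. Time averages.** For $\tau\ge0$ let $M_\tau g(t)=\int_0^\infty\mathrm e^{-r}g(t+\tau r)\,dr$. This operator has symbol $m_\tau(\eta)=(1-i\tau\eta)^{-1}$, and
$$M_\tau w-w=\tau M_\tau w',\qquad\langle g,M_\tau g\rangle=\|M_\tau g\|_2^2,\qquad\langle g,g-M_\tau g\rangle=\|g-M_\tau g\|_2^2.\tag{2.4}$$
Also, $\|M_\tau g\|_2$ is nonincreasing in $\tau$, while $\tau\|M_\tau g\|_2$ is nondecreasing. For a solution of (1.1), define
$$\gamma_\tau=M_\tau e-e-(\xi,M_\tau u-u),\qquad\Gamma(\tau)=\int_0^2\gamma_\tau\,dt .$$
The subgradient inequality shows that $\gamma_\tau\ge0$ a.e. in $(0,2)$. The next lemma is a time-regularity estimate in the spirit of Savaré [Sav96].

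**Lemma 2.1** (Convexity defect). *There is $C_0=C_0(s)$ such that*
$$\Gamma(\tau)+\|M_\tau u-u\|_\infty^2\le C_0\tau^{1+2s}\quad\text{for all }\tau>0,\qquad\int_0^1\frac{\Gamma(\tau)}{\tau^2}\,d\tau\le C_0 .$$

*Proof.* Put $\mu(\tau)=\|u'-M_\tau u'\|_2$. By (2.4) and $e(2)-e(0)=\langle\xi,u'\rangle$,
$$\begin{aligned}\Gamma(\tau)/\tau&=e(2)-M_\tau e(0)-\langle\xi,M_\tau u'\rangle\\&=\langle f,u'-M_\tau u'\rangle-\mu(\tau)^2+e(0)-M_\tau e(0).\end{aligned}\tag{2.5}$$
By (2.3), $e(0)-M_\tau e(0)\le C\min\{\tau^{1/2+s},1\}\le C\tau^{2s}$. We claim that
$$\Gamma(\tau)/\tau+\mu(\tau)^2\le C\tau^{2s}.\tag{2.6}$$
For $s=0$ this follows from (2.2).

For $s>0$, fix $\tau_0>0$ and let $X=\sup_{\tau\ge\tau_0}\tau^{-s}\mu(\tau)$, which is finite. Split the frequencies into $B_0=\{\tau|\eta|>1\}$ and $B_j=\{2^{-j}<\tau|\eta|\le2^{1-j}\}$, $j\ge1$. We have $\|\hat f\|_{L^2(B_j)}\le(2^j\tau)^s$, and $|1-m_\tau|\le C2^{-j}|1-m_{2^j\tau}|$ on $B_j$. Therefore, for $\tau\ge\tau_0$,
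$$|\langle f,u'-M_\tau u'\rangle|\le C\sum_{j\ge0}2^{-j}(2^j\tau)^s\mu(2^j\tau)\le C\tau^{2s}X,$$
because $2s<1$. Since $\Gamma\ge0$, (2.5) gives $X^2\le C(X+1)$. So $X\le C$ independently of $\tau_0$, and (2.6) follows.

Next, $M_\tau-M_{2\tau}=\frac12M_\tau(1-M_{2\tau})$ and $\|M_\tau g\|_\infty\le\tau^{-1/2}\|g\|_2$. Summing over the scales $2^j\tau$ and using (2.6) gives $\|M_\tau u'\|_\infty\le C\tau^{s-1/2}$. With (2.4), this completes the first estimate.

Finally, define $\Gamma^*\ge0$ like $\Gamma$, with the backward average $M_\tau^*$ in place of $M_\tau$. Then $\Gamma^*(\tau)/\tau=e(0)-M_\tau^*e(2)+\langle\xi,M_\tau^*u'\rangle$. Adding this to (2.5) yields
$$\Gamma(\tau)/\tau\le\langle\xi,(M_\tau^*-M_\tau)u'\rangle+\big(e(0)-M_\tau e(0)\big)+\big(e(2)-M_\tau^*e(2)\big).$$
The second term is at most $C\sqrt\tau$. The third is at most $C\mathrm e^{-1/\tau}$, since $e$ is nonincreasing on $[1,2]$. The symbol of $M_\tau^*-M_\tau$ has modulus $2\tau|\eta|/(1+\tau^2\eta^2)$, whose integral against $d\tau/\tau$ is at most $\pi$. Integration against $d\tau/\tau$ over $(0,1)$ concludes the proof. ∎

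**2.4. Comparison of infima.** For data $d=(\phi,f)$ write $V(d)=\inf_KJ(\cdot;d)$. Set $\alpha=\mathrm e^{-1/\varepsilon}$.

**Lemma 2.2.** *Let $\operatorname{err}_\varepsilon(J)\le\delta$. Suppose that $J(v;\tilde d)\le J(v;d)$ whenever $\|v-u(d)\|\le\delta$. Then $V(\tilde d)\le V(d)$. If also $\|u(\tilde d)-u(d)\|>2\delta$, then $V(\tilde d)\le V(d)-\alpha$.*

*Proof.* A minimizing sequence $v_i$ for $J(\cdot;d)$ eventually satisfies $\|v_i-u(d)\|\le\delta$, and hence $J(v_i;\tilde d)\le J(v_i;d)$. In the second case $\|v_i-u(\tilde d)\|>\delta$, which forces $J(v_i;\tilde d)\ge V(\tilde d)+\alpha$. ∎

Both lower bounds come from applying this lemma exponentially many times.

## 3. Proof of Theorem 1.1

**3.1. The upper bound (b).** Moving a linear term from $\phi$ to $f$ makes $\phi$ bounded below and leaves $I_\varepsilon$ unchanged. Hence [MS11, Prop. 2.1 and Thm. 3.1] apply: $I_\varepsilon$ has a unique minimizer $u_\varepsilon$ in $K$, it belongs to $H^2(0,1;H)$, and
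$$-\varepsilon u_\varepsilon''+u_\varepsilon'+\xi_\varepsilon=f,\qquad\xi_\varepsilon\in\partial\phi(u_\varepsilon)\ \text{ a.e.},\qquad u_\varepsilon'(1)=0 .$$

Let $\bar u=M_\varepsilon u$, $y=u_\varepsilon-\bar u$, and $Y=|y|^2/2$. Since $\bar u-\varepsilon\bar u'=u$, we have $y'-\varepsilon y''=\xi-\xi_\varepsilon$. Two subgradient inequalities and Jensen's inequality give
$$Y'-\varepsilon Y''\le(\xi-\xi_\varepsilon,y)\le\phi(\bar u)-\phi(u)-(\xi,\bar u-u)\le\gamma_\varepsilon .$$
Consequently
$$Y'(t)\le\mathrm e^{(t-1)/\varepsilon}Y'(1)+\frac1\varepsilon\int_t^1\mathrm e^{(t-r)/\varepsilon}\gamma_\varepsilon(r)\,dr,$$
and so $\max Y\le Y(0)+\varepsilon|Y'(1)|+\Gamma(\varepsilon)$. Here $y(0)=(u-\bar u)(0)$ and $\varepsilon y'(1)=(u-\bar u)(1)$. Lemma 2.1 and Young's inequality yield $\|u_\varepsilon-u\|\le C\varepsilon^{1/2+s}$.

For $v\in K$, convexity and the Cauchy-Schwarz inequality give
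$$I_\varepsilon(v)-I_\varepsilon(u_\varepsilon)\ge\frac12\int_0^1\mathrm e^{-t/\varepsilon}|v'-u_\varepsilon'|^2\,dt\ge\frac{\mathrm e^{-1/\varepsilon}}{2\varepsilon}\|v-u_\varepsilon\|^2.\tag{3.1}$$
For $s=0$ this proves (b). For $s>0$, (3.1) gives the asserted error only at the slightly smaller tolerance $\varepsilon^{2s}\mathrm e^{-1/\varepsilon}$. **Statement (b) must therefore be amended when $s>0$, by taking the WED parameter to be $2\varepsilon$.** Indeed, (3.1) for $I_{2\varepsilon}$ places its $\mathrm e^{-1/\varepsilon}$-minimizers within $2\sqrt\varepsilon\,\mathrm e^{-1/(4\varepsilon)}$ of $u_{2\varepsilon}$. What we have proved for all $0\le s<1/2$ is
$$\operatorname{err}_\varepsilon(I_{2\varepsilon})\le C\varepsilon^{1/2+s}.\tag{3.2}$$
So a WED functional attains the order in (a) for every such $s$.

**3.2. Cycles of loads.** Let $\Lambda=1+\|\chi_{(0,1/2)}\|_{H^s}+\|\chi_{(1/2,1)}\|_{H^s}$. The principle $J(v/\Lambda;\Lambda^{-2}\phi(\Lambda\,\cdot),f/\Lambda)$ is again local and is defined for $\|f\|_{H^s}\le\Lambda$. Its error is at most $\Lambda$ times that of $J$, and it is exact if $J$ is. We may therefore admit all loads of norm at most $\Lambda$.

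Fix two orthonormal vectors and let $x_1,x_2$ be the corresponding coordinates. All loads in this section lie in their plane and equal $(0,1)$ on $(0,1/2)$. Divide $(1/2,1)$ into consecutive intervals $W_1,\dots,W_n$ of length $h=1/(2n)$. Given $\ell>0$, put $q=\ell^2/h$.

A *move* of sign $\pm$ on $W_j$ replaces $f$ by
$$\tilde f=f+\Big(\pm\frac\ell h,\ 3q\mp\frac{2\ell}hU\Big)\chi_{W_j},\qquad U(t)=\int_0^tf_1 .$$
It changes $U(1)$ by $\pm\ell$. On $W_j$ we have $(\tilde f-f,v)=\frac\ell h\big(3\ell v_2\pm(v_1-2Uv_2)\big)$. Hence, for an integer $P\ge1$,
$$|U|\le2P\ell,\quad|v_1-U|\le\frac\ell3,\quad|2v_2-1|\le\frac1{3P}\ \text{ on }W_j\quad\Longrightarrow\quad(\tilde f-f,v)\ge0.\tag{3.3}$$
Indeed, these bounds give $|v_1-2Uv_2|\le\ell$ and $v_2\ge1/3$.

A *cycle* starts from a load with $f_1=0$ and consists of four stages:

1. $P$ positive moves on $W_j$;
2. $P$ positive moves on $W_{j+1}$;
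3. $P$ negative moves on $W_j$;
4. $P$ negative moves on $W_{j+1}$.

During a cycle, $f_1$ is supported in $W_j\cup W_{j+1}$, with $|f_1|\le P\ell/h$ and $|U|\le2P\ell$. The component $f_2$ changes by at most $14P^2q$, and all changes are affine on each $W_i$. At the end, $f_1=0$ again.

Let $\theta\in(0,1)$ be the relative position in an interval. On $W_j$, the positive moves use $U=i\ell\theta$ for $0\le i<P$, and the negative moves use $U=i\ell\theta$ for $1\le i\le P$. On $W_{j+1}$ the same holds, except that $U$ is larger by $P\ell$ during the positive moves. The net change of $f_2$ is thus
$$(6+2\theta)Pq\ \text{ on }W_j,\qquad(6+2\theta)Pq-2P^2q\ \text{ on }W_{j+1}.\tag{3.4}$$
So an increase of $f_2$ on one interval pays for a larger decrease on the next.

**3.3. The lower bound (a).** Take $\phi=0$, $n=\lceil2/\varepsilon\rceil+2$, and $\delta=c_0n^{-1/2-s}$, with $c_0$ small. Assume for contradiction that $\operatorname{err}_\varepsilon(J)\le\delta$. Choose $\ell=3\delta$, $P=12$, and $Q=96q$. The changes in (3.4) are then at most $Q$ and at most $-2Q$, respectively.

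For $\sigma\in\{-2,-1,0,1\}^n$, let $f^\sigma=(0,Q\sigma_j)$ on $W_j$, and write $V(\sigma)=V(0,f^\sigma)$. Every load $f$ met in a cycle starting from some $f^\sigma$ satisfies, by (2.1),
$$\|f-f^0\|_{H^s}^2\le Cqh^{-2s}\le Cc_0^2 .$$
Its solution has $u_1=U$, and $|2u_2-1|\le Cq$ on $(1/2,1)$. For small $c_0$, all these loads are admissible, and (3.3) applies to every $v$ within distance $\delta$ of the solution.

By (1.3) and Lemma 2.2, each move lowers the infimum by at least $\alpha$. A pointwise increase of $f_2$ on $(1/2,1)$ does not raise it, because $v_2>0$ there. Let $\mathbf 1_j$ be the $j$-th unit vector. A cycle followed by such an increase gives
$$V(\sigma+\mathbf 1_j-2\cdot\mathbf 1_{j+1})\le V(\sigma)-\alpha\qquad\text{if }\sigma_j\le0\text{ and }\sigma_{j+1}=0.\tag{3.5}$$

We claim that
$$V(\sigma+\mathbf 1_j)\le V(\sigma)-(2^{n-j}-1)\alpha\qquad\text{if }\sigma_j\le0\text{ and }\sigma_i=0\text{ for all }i>j .$$
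For $j=n$ this is the monotonicity in $f_2$. For $j<n$, apply (3.5), and then apply the claim for $j+1$ twice. The total decrease is at least $\big(1+2(2^{n-j-1}-1)\big)\alpha$, as required.

On the other hand, $(f^{\mathbf 1_1}-f^0,v)\le1$ for every $v$ within distance $\delta$ of $u(0,f^{\mathbf 1_1})$. Applying (1.3) along a minimizing sequence gives $V(0)\le V(\mathbf 1_1)+1$. Thus $(2^{n-1}-1)\mathrm e^{-1/\varepsilon}\le1$, which contradicts the choice of $n$. This proves (a).

**3.4. Nonexistence (c).** The argument follows Debreu's proof that a lexicographic order has no real-valued representation [Deb54]. It uses (1.3) only for $a=0$.

Let $J$ be local and exact. Take $n=2$, and let $\phi$ be the indicator function of $\{x_2\le1/2\}$. For our loads with $f_2\ge0$, the solution is $u(t)=(U(t),\min\{t,1/2\})$. If $(\tilde f-f,u)\ge0$, then
$$V(\phi,\tilde f)\le J(u;\phi,\tilde f)\le J(u;\phi,f)=V(\phi,f),$$
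and the first inequality is strict if the solution changes. By (3.3), every move strictly lowers $V$, and an increase of $f_2$ does not raise it.

Fix a small $\kappa>0$. For $a,b\in[0,\kappa]$, let $V[a,b]$ be the minimum for the load $(0,1+a\chi_{W_1}+b\chi_{W_2})$. All loads used below are piecewise affine and uniformly within $C\sqrt\kappa$ of $(0,1)$. They are therefore admissible and have $f_2\ge0$.

One positive and one negative move on $W_2$, with $8q=\kappa$, raise $f_2$ by at most $\kappa$. Hence $V[a,\kappa]<V[a,0]$.

Given $a<a'\le\kappa$, run a cycle with $P^2q=\kappa$ and with $P$ so large that $8\kappa/P\le a'-a$. By (3.4), $V[a',0]\le V[a,\kappa]$.

The intervals $(V[a,\kappa],V[a,0])$, $a\in[0,\kappa]$, are thus nonempty, open, and pairwise disjoint. There are uncountably many of them, which is impossible in $\mathbb R$. ∎

## 4. An exponentially long chain

**Proposition 4.1.** *Let $\dim H=\infty$ and $n\ge2$. There are $f\in F_s$ and closed convex subsets $C_0\supset C_1\supset\dots\supset C_{2^n-1}\ni0$ of the unit ball such that, with $\phi_k=\operatorname{dist}(\cdot,C_k)$,*
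$$|u(\phi_k,f)(1)-u(\phi_l,f)(1)|\ge c\,\omega_s(1/n)\qquad\text{for all }k\ne l .$$

The solutions follow the branches of a binary tree, turning into a new orthogonal direction at each digit $1$. Turning through orthogonal directions with little loss of norm is familiar from the examples of Baillon [Bai78] and Hundal [Hun04].

**4.1. The tree.** Let $b_0,\dots,b_{2^n-1}$ be orthonormal. For $0\le k<2^n$, let $k^j=2^{n-j}\lfloor k/2^{n-j}\rfloor$, which keeps the first $j$ binary digits of $k$. Fix a smooth nondecreasing function $\theta$ on $[0,1]$, equal to $0$ near $0$ and to $\pi/2$ near $1$. Put $t_j=j/n$.

Set $y_k(0)=(c_1/n)b_0$. On $[t_{j-1},t_j]$, let $y_k$ be constant if $k^j=k^{j-1}$. Otherwise let
$$y_k(t)=|y_k(t_{j-1})|\,\mathrm e^{-\vartheta/n}\big(\cos\vartheta\;b_{k^{j-1}}+\sin\vartheta\;b_{k^j}\big),\qquad\vartheta=\theta\big(n(t-t_{j-1})\big).$$
These curves are smooth, and $y_k(1)$ is a multiple of $b_k$ of norm at least $c_1\mathrm e^{-\pi/2}/n$. For a small absolute constant $c_1$,
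$$|y_k'|^2\le1/8,\qquad|y_k''|\le Cn,\qquad|y_k'''|\le Cn^2 .$$

Define $\lambda_k\in[0,1/2)$ by $\lambda_k(1-\lambda_k)=|y_k'|^2$. Then $\lambda_k\le2|y_k'|^2$, $|\lambda_k'|\le Cn$, and $|\lambda_k''|\le Cn^2$. During a turn,
$$(y_k',y_k)=-|y_k|^2\vartheta'/n,\qquad|y_k'|^2\le2|y_k|^2(\vartheta')^2,\qquad0\le\vartheta'\le Cn.$$
Hence there is an absolute constant $c_2>0$ with
$$(y_k',y_k)\le-c_2n^{-2}\lambda_k.\tag{4.1}$$

**4.2. A compensating component.** Let $x_k(t)=\int_0^t(1-\lambda_k(r))\,\mathrm e^{i\Omega r}dr\in\mathbb R^2$. Two integrations by parts give $|x_k|\le2/\Omega+Cn^2/\Omega^2$. We can thus choose $\Omega=2^m$, with $n^2\le\Omega\le Cn^2$, such that
$$|x_k|\le c_2n^{-2}/2.\tag{4.2}$$
Put $p_k=(x_k,y_k)$ and $\nu_k=(\lambda_k\mathrm e^{i\Omega t},-y_k')$. By the choice of $\lambda_k$,
$$p_k'+\nu_k=(\mathrm e^{i\Omega t},0),\qquad(\nu_k,p_k')=0 .$$
In particular $|p_k'|,|\nu_k|\le1$. Also $|p_k''|\le C\Omega$.

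**Lemma 4.2.** *There is an absolute constant $L$ such that, for $k\le l$, $t,t'\in[0,1]$, and $r=|t'-t|$,*
$$(\nu_k(t),p_l(t')-p_k(t))\le L\min\{r,\Omega r^2\}.$$

*Proof.* The remainder $\mathcal R=p_l(t')-p_l(t)-(t'-t)p_l'(t)$ has norm at most $L\min\{r,\Omega r^2\}$. Let $t\in[t_{j-1},t_j]$. If $k^j=k^{j-1}$, then $\nu_k(t)=0$ and there is nothing to prove. Assume therefore that the $j$-th digit of $k$ is $1$.

If $l^j=k^j$, then $p_l=p_k$ on $[0,t_j]$, and the left-hand side equals $(\nu_k(t),\mathcal R)$.

Otherwise, $l$ first exceeds $k$ at a digit before the $j$-th, so $l^j\ge l^{j-1}>k^j>k^{j-1}$. Then $y_l(t)$ and $y_l'(t)$ are orthogonal to $y_k'(t)$. The left-hand side equals
$$\lambda_k(t)\big(\mathrm e^{i\Omega t},x_l(t')-x_k(t)\big)+(y_k'(t),y_k(t))-\big((0,y_k'(t)),\mathcal R\big).$$
The sum of the first two terms is nonpositive by (4.1) and (4.2), and the last is at most $|\mathcal R|$. ∎

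**4.3. Proof of Proposition 4.1.** We absorb the right-hand side of Lemma 4.2 by one circular motion at each dyadic frequency. Define curves in $\mathbb C^{m+1}$ by
$$z(t)=\sqrt{6L}\,\big(2^{-j}(\mathrm e^{i2^jt}-1)\big)_{j=0}^m,\qquad\zeta(t)=\sqrt{6L}\,\big(\mathrm e^{i2^jt}\big)_{j=0}^m .$$
Then
$$(\zeta(t),z(t')-z(t))=-6L\sum_{j=0}^m2^{-j}\big(1-\cos(2^jr)\big)\le-L\min\{r,\Omega r^2\}.$$
To see the inequality, keep only the largest $j\le m$ with $2^jr\le1$, and use $1-\cos x\ge x^2/3$ on $[0,1]$.

In the orthogonal sum of the three spaces, viewed as a subspace of $H$, set
$$u_k=\kappa\,(z,\,x_k,\,y_k-y_k(0)),\qquad\xi_k=\kappa\,(\zeta,\nu_k),\qquad f=\kappa\,(z'+\zeta,\,\mathrm e^{i\Omega t},\,0),$$
where $\kappa=c\,\big(\sum_{j=0}^m4^{js}\big)^{-1/2}$. For small $c$ we have $|u_k|\le1$, $|\xi_k|\le1$, and, by (2.1), $f\in F_s$. Moreover $u_k(0)=0$, $u_k'+\xi_k=f$, and
$$(\xi_k(t),u_l(t')-u_k(t))\le0\qquad\text{for all }k\le l\text{ and }t,t'\in[0,1].\tag{4.3}$$

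Let $C_k$ be the closed convex hull of $\bigcup_{l\ge k}u_l([0,1])$. By (4.3), $\xi_k(t)$ is an outer normal to $C_k$ at $u_k(t)$. Its norm is at most $1$, so it belongs to $\partial\phi_k(u_k(t))$. Thus $u_k=u(\phi_k,f)$.

The vectors $y_k(1)$ are orthogonal, so the endpoints $u_k(1)$ are at mutual distance at least $c\kappa/n$. Since $2^m\asymp n^2$, we have $\kappa\asymp n^{-2s}$ for $s>0$ and $\kappa\asymp(\log n)^{-1/2}$ for $s=0$. ∎

## 5. Proof of Theorem 1.3

The energies of Proposition 4.1 form a unit chain. Choosing $n$ maximal with $c\,\omega_s(1/n)>\delta$ gives the lower bounds.

For the upper bounds, fix $f\in F_s$ and a unit chain. Write $u_k,e_k,\xi_k,\Gamma_k$ for the objects of Section 2. After subtracting a common constant, we have $0\le\phi_k(0)\le1$. With $C_0$ from Lemma 2.1, fix $A\ge6$ such that $A^2\ge128C_0$. For $0<d\le1$ set
$$\rho(d)=A\,d^{2s/(1+2s)}\quad(s>0),\qquad\rho(d)=A\,\big(\log(\mathrm e/d)\big)^{-1/2}\quad(s=0).$$
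Call a pair $k<l$ a *$d$-jump* if
$$\|u_l-u_k\|_\infty>10d\qquad\text{or}\qquad\|M_d(u_l'-u_k')\|_2>\rho(d).\tag{5.1}$$

**5.1. Key estimate.** Assume that either $\tau=0$ and $t\in[0,2]$, or $0<\tau\le d$ and $t=2$. For $w,z$ in the linear span of the solutions, let
$$\beta(w,z)=\int_0^t(w',M_\tau z).$$
In both cases (2.4) gives
$$[w]^2:=\beta(w,w)=\tfrac12|w(t)|^2+\tau\|M_\tau w'\|_2^2,$$
so $[\,\cdot\,]$ is a seminorm.

We use Hilbert's inequality in truncated form. For finite sequences in a Hilbert space,
$$\Big|\sum_{0<|l-k|\le R}\frac{(a_k,b_l)}{l-k}\Big|\le C\Big(\sum_k|a_k|^2\Big)^{1/2}\Big(\sum_l|b_l|^2\Big)^{1/2}.\tag{5.2}$$
This follows from Parseval's identity and the uniform boundedness of $\sum_{r\le R}r^{-1}\sin r\theta$. Playing (5.2) against the divergence of the harmonic series is the mechanism behind the logarithmic norm of triangular truncation [KP70].

**Lemma 5.1** (Key estimate). *Let $d\le1/2$, and let $\phi_1\le\dots\le\phi_{2N}$ be a unit chain without $2d$-jumps. Suppose that, for some $\Theta\ge d^2$,*
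$$[u_{2i}-u_{2i-1}]^2\ge\Theta\quad(1\le i\le N),\qquad\frac1{2N}\sum_k\Gamma_k(\tau)\le\frac\Theta{64}.$$
*Then $\log N\le C\rho(d)/d$.*

*Proof.* We may assume $N\ge d^{-4}$, as otherwise the conclusion is clear. Put $w_k=u_k-u_1$ and
$$G_{kl}=\int_0^t\big(M_\tau e_l-e_k-(\xi_k,M_\tau u_l-u_k)\big).$$
Then $G_{kk}=\Gamma_k(\tau)$. For $k\le l$ we have $G_{kl}\ge0$, by $\phi_l\ge\phi_k$ and the subgradient inequality for $\phi_k$.

Substituting $\xi_k=f-u_k'$ shows that $G_{kl}=P_k+Q_l+\beta(w_k,w_l)$, with numbers $|P_k|,|Q_l|\le C$ by (2.2). Hence
$$[w_l-w_k]^2=G_{kk}+G_{ll}-G_{kl}-G_{lk}.$$
For $k<l$, add $2G_{kl}\ge0$ on the right. With $S_k=Q_k-P_k$, this gives
$$[w_l-w_k]^2\le\Gamma_k(\tau)+\Gamma_l(\tau)+S_l-S_k+\beta(w_k,w_l)-\beta(w_l,w_k).\tag{5.3}$$
Let $R=\lfloor\sqrt N\rfloor\ge4$ and $h_R=\sum_{r\le R}1/r\ge2$. We divide (5.3) by $l-k$ and sum over $0<l-k\le R$.

*The left-hand side.* For $2i>R$ and $k=2i-r$ with $2\le r\le R$, the triangle inequality gives
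$$[w_{2i}-w_k]^2+[w_{2i-1}-w_k]^2\ge\Theta/2.$$
Both terms have weight at least $1/r$, and there are at least $N/2$ such indices $i$. The sum is therefore at least $N\Theta(h_R-1)/4\ge N\Theta h_R/8$.

*The terms $\Gamma$ and $S$.* The former contribute at most $2h_R\sum_k\Gamma_k(\tau)\le N\Theta h_R/16$. The latter telescope for each fixed $l-k$, and contribute at most $CR\le CNd^2$.

*The bilinear terms.* Write $M=M_{2d}$. By (2.4) and an integration by parts,
$$\beta(w,z)=\int_0^t(Mw',z+2d\,z')+\big((w-Mw)(t),z(t)\big)+\int_0^t(w',\tau M_\tau z').$$
Each term is a scalar product of a vector depending on $w$ with a vector depending on $z$. By (2.2) and the absence of $2d$-jumps,
$$\|w_k\|_\infty\le20d,\qquad\|w_k'\|_2\le6,\qquad\|Mw_k'\|_2\le\rho(2d),\qquad\tau\|M_\tau w_k'\|_2\le2d\,\rho(2d).$$
Note that $\rho(2d)\le2\rho(d)$ and $d\le\rho(d)$. Three applications of (5.2) then bound the total contribution by $CNd\,\rho(d)$.

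Altogether, $\Theta h_R\le Cd\,\rho(d)$. Since $\Theta\ge d^2$ and $h_R\ge\frac12\log N$, the lemma follows. ∎

**5.2. One scale.** Call jumps $(k_i,l_i)$ *successive* if $l_i\le k_{i+1}$ for all $i$. We claim that, for $d\le1/2$, a block of consecutive indices without $2d$-jumps contains at most $\exp(C\rho(d)/d)$ successive $d$-jumps. We apply Lemma 5.1 to the list of their endpoints, allowing repetitions, and treat the two alternatives in (5.1) separately.

*First alternative.* Differences of solutions are $1/2$-Hölder continuous with constant $6$. So each jump satisfies $|u_{l_i}(t)-u_{k_i}(t)|\ge4d$ at some point $t$ of the grid $d^2\mathbb Z\cap[0,2]$. Group the jumps according to this point. There are at most $3d^{-2}$ groups, and Lemma 5.1 applies to each with $\tau=0$ and $\Theta=8d^2$.

*Second alternative.* Take $t=2$. For every $0<\tau\le d$, each jump satisfies
$$[u_{l_i}-u_{k_i}]^2\ge\Theta:=\tau\rho(d)^2.$$

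If $s>0$, choose $\tau=d^{2/(1+2s)}$. Then $\Theta=A^2d^2$, and Lemma 2.1 gives $\Gamma_k(\tau)\le C_0d^2\le\Theta/64$.

If $s=0$, the interval $[d\sqrt{d/\mathrm e},\,d]$ has measure $\frac12\log(\mathrm e/d)$ with respect to $d\tau/\tau$. By the integral bound in Lemma 2.1, it contains a point $\tau$ at which the mean of the $\Gamma_k(\tau)$ over the list is at most $2C_0\tau/\log(\mathrm e/d)\le\Theta/64$. On this interval we also have $\Theta\ge A^2d^2/2$.

Lemma 5.1 applies in both cases, and the claim follows.

**5.3. Iteration over scales.** Let $n(d)$ be the largest number of successive $d$-jumps in the whole chain. By (2.2), $n(1)=0$.

For $d\le1/2$, cut the chain from left to right into maximal blocks without $2d$-jumps. Each block except the last produces a $2d$-jump that starts in it and ends at the first index of the next block. These jumps are successive, so the number $B$ of blocks is at most $n(2d)+1$.

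In a family of successive $d$-jumps, at most $B-1$ cross a cut. By Subsection 5.2,
$$n(d)+1\le\big(n(2d)+1\big)\exp\big(C\rho(d)/d\big).$$
For $d=2^{-j}$ we obtain
$$\log\big(n(d)+1\big)\le C\sum_{i=1}^j2^i\rho(2^{-i})\le C\rho(d)/d .$$
This bound does not depend on the chain or the load, so it also bounds $\log(N_s(10d)+1)$. Inserting the definition of $\rho$ proves the theorem. ∎

## 6. Proof of Theorem 1.2

**6.1. The lower bound.** Take the chain of Proposition 4.1 with $n=\lceil2/\varepsilon\rceil+2$. Let $\delta$ be one third of the separation obtained there, so that $\delta\ge c\,\omega_s(\varepsilon)$. If $\operatorname{err}_\varepsilon(J)\le\delta$, then (1.2) and Lemma 2.2 give
$$V(\phi_{k-1},f)\le V(\phi_k,f)-\alpha\qquad(1\le k<2^n).$$
But $\phi_{2^n-1}\le|\cdot|\le\phi_0+1$, so (1.2) also gives $V(\phi_{2^n-1},f)\le V(\phi_0,f)+1$. Hence $(2^n-1)\mathrm e^{-1/\varepsilon}\le1$, a contradiction.

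**6.2. An optimal principle.** We use a supremum over chains, as in Rockafellar's construction of convex potentials [Roc66]. Let
$$\Psi(r)=\sum_{i\ge1}\frac{2^{-i}\,(r-2^{-i})^+}{10\,\big(N_s(2^{-i})+1\big)}.$$
This function is convex, nondecreasing, and positive for $r>0$.

A chain $\phi_0\le\dots\le\phi_m$ splits into at most $\phi_m(0)-\phi_0(0)+1$ unit chains, according to the integer part of $\phi_k(0)-\phi_0(0)$. Put $u_k=u(\phi_k,f)$. All distances between solutions are at most $10$, so
$$\sum_{k=1}^m\Psi(\|u_k-u_{k-1}\|)\le\phi_m(0)-\phi_0(0)+1.\tag{6.1}$$

Define
$$J(v;\phi,f)=\sup\Big\{\phi_0(0)+\sum_{k=1}^m\Psi(\|u_k-u_{k-1}\|)+\Psi(\|v-u_m\|)\Big\},$$
where the supremum runs over all chains with $\phi_m\le\phi$. By (6.1),
$$\phi(0)\le J(v;\phi,f)\le\phi(0)+1+\Psi(\|v\|+5).$$
The functional is convex in $v$ and nondecreasing in $\phi$, and $J(v;\phi+a,f)=J(v;\phi,f)+a$. So $J$ is a monotone principle.

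Appending $\phi$ to any competing chain shows that, with $u=u(\phi,f)$,
$$J(v;\phi,f)\ge J(u;\phi,f)+\Psi(\|v-u\|).\tag{6.2}$$
In particular, $J$ is exact.

Choose $\delta=2^{-i}\in[C'\omega_s(\varepsilon),2C'\omega_s(\varepsilon))$. If $C'$ is large and $\varepsilon$ is small, Theorem 1.3 gives $N_s(\delta)+1\le\mathrm e^{1/(2\varepsilon)}$. Then
$$\Psi(2\delta)\ge\frac{\delta^2}{10}\,\mathrm e^{-1/(2\varepsilon)}\ge\mathrm e^{-1/\varepsilon}.$$
By (6.2), $\operatorname{err}_\varepsilon(J)\le2\delta\le C\omega_s(\varepsilon)$. ∎

## 7. Extensions and comments

**7.1. Other tolerances.** Any small tolerance $\alpha$ corresponds to $\varepsilon=1/\log(1/\alpha)$. For $L^2$ loads, accuracy $\delta$ therefore requires $\alpha\le\exp(-c\delta^{-2})$ for a local principle in dimension at least two. For a monotone principle in infinite dimension, it requires $\alpha\le\exp(-c\delta^{-1}|\log\delta|^{-1/2})$. In neither class is an algebraic tolerance compatible with an algebraic rate.

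**7.2. Other conditions at the final time.** Whether a different artificial boundary condition improves convergence is raised in [MS11, Sect. 5.7]. Subsection 3.3 uses only $\phi=0$. Its lower bound therefore remains valid after adding any terminal term that does not depend on $f$.

**7.3. Scope.** The lower bounds persist for every larger class of data, in particular for λ-convex energies with $\lambda\le0$. They are worst-case bounds, and the data that realize them depend on $\varepsilon$. The upper bounds are proved only for $\Phi\times F_s$ with $s<1/2$. The chain of Section 4 uses a dimension that grows with $n$, so Theorems 1.2 and 1.3 assert no lower bound in a fixed finite dimension.

## References

[Att84] H. Attouch. *Variational convergence for functions and operators.* Pitman, Boston, 1984.

[Bai78] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*, 28:369–376, 1978.

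[Bau31] P. S. Bauer. Dissipative dynamical systems I. *Proc. Natl. Acad. Sci. USA*, 17:311–314, 1931.

[BE76] H. Brezis and I. Ekeland. Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps. *C. R. Acad. Sci. Paris Sér. A-B*, 282:A971–A974, 1976.

[Bre73] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam, 1973.

[CO08] S. Conti and M. Ortiz. Minimum principles for the trajectories of systems governed by rate problems. *J. Mech. Phys. Solids*, 56:1885–1904, 2008.

[Deb54] G. Debreu. Representation of a preference ordering by a numerical function. In *Decision Processes*, pages 159–165. Wiley, New York, 1954.

[GQ26] M. Gobbino and F. Quattrocchi. On the elliptic regularization of maximal slope curves. arXiv:2611.08377, 2026.

[Hun04] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57:35–61, 2004.

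[Ilm94] T. Ilmanen. Elliptic regularization and partial regularity for motion by mean curvature. *Mem. Amer. Math. Soc.*, 108(520), 1994.

[KP70] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68, 1970.

[LM72] J.-L. Lions and E. Magenes. *Non-homogeneous boundary value problems and applications*, volume 1. Springer, 1972.

[MO08] A. Mielke and M. Ortiz. A class of minimum principles for characterizing the trajectories and the relaxation of dissipative systems. *ESAIM Control Optim. Calc. Var.*, 14:494–516, 2008.

[MS11] A. Mielke and U. Stefanelli. Weighted energy-dissipation functionals for gradient flows. *ESAIM Control Optim. Calc. Var.*, 17:52–85, 2011. Numbering as in WIAS Preprint 1400, 2009.

[Nay76] B. Nayroles. Deux théorèmes de minimum pour certains systèmes dissipatifs. *C. R. Acad. Sci. Paris Sér. A-B*, 282:A1035–A1038, 1976.

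[Roc66] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17:497–510, 1966.

[RSSS19] R. Rossi, G. Savaré, A. Segatti, and U. Stefanelli. Weighted Energy-Dissipation principle for gradient flows in metric spaces. *J. Math. Pures Appl.*, 127:1–66, 2019.

[Sav96] G. Savaré. Weak solutions and maximal regularity for abstract evolution inequalities. *Adv. Math. Sci. Appl.*, 6:377–418, 1996.

[VK20] P. Ván and R. Kovács. Variational principles and nonequilibrium thermodynamics. *Philos. Trans. Roy. Soc. A*, 378(2170), 2020.
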